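# Competitive Optimality and Invariance for Optimisation under the Universal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Solomonoff's universal distribution, every black-box optimiser needs linearly many probes in expectation. We compare optimisers function by function instead. For finite, noise-free problems we show that no optimiser, computable or not, is more than $\lambda$ times faster than the Bayes-optimal one, except on functions of total universal probability $O((\log\lambda)^8/\lambda)$. The constant depends on the reference machine only. The bound is tight up to the logarithmic factor, and it fails for general priors. It also holds for the optimiser that simply probes the most probable maximum. It follows that, with high universal probability and up to constant factors, the optimisation times of these incomputable optimisers are independent of the reference machine and are given by a Levin-type complexity of the target function.

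## 1 Introduction

A black-box optimiser probes an unknown function $f\colon X\to Y$ one point at a time, and tries to reach a maximum in few probes. The No Free Lunch theorems show that all optimisers are equally good if $f$ is drawn uniformly [WM97]. A natural alternative is to draw $f$ from the universal distribution $\mathbf m$, which favours simple functions. Streeter [Str03] and Everitt, Lattimore and Hutter [ELH14] showed that optimisers then differ in performance.

Everitt et al. also found the difference to be small. Needle-in-a-haystack functions have constant total weight under $\mathbf m$, so the expected optimisation time of every optimiser is linear in $|X|$. By this measure, the Bayes-optimal optimiser is within a constant factor of random search. Their paper ends with three concerns. Optimisation appears to lack the optimality theorems that the universal prior provides for prediction. The trade-off between exploration and exploitation may be to blame. And since Kolmogorov complexity does not determine how hard a function is to optimise (see also [BP06]), another criterion is needed.

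The general theory of universal agents gives little encouragement. The Bayes-optimal agent AIXI [Hut05] can stop exploring [Ors13], and Leike and Hutter [LH15] showed that its behaviour can depend so strongly on the reference machine that it has no invariance theorem. Levin search [Lev73] keeps up with each computable rival, but its guarantee has an overhead exponential in the length of the rival's program.

In coding and prediction there is a guarantee that does not depend on the rival at all. For every distribution $\nu$, the strings $x$ with $\nu(x)>\lambda\,\mathbf m(x)$ have $\mathbf m$-probability at most $1/\lambda$. Bounds of this kind are called *competitive optimality* [BC80, Cov91]; see [EHS26] for a recent account of what it takes to outpredict the universal prior. Our main result is the corresponding statement for optimisation. Write $T_a(f)$ for the number of probes that $a$ needs on $f$, and let $G$ be Bayes-optimal under $\mathbf m$. Then for every optimiser $b$ and every $\lambda\ge2$,

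$$\mathbf m\{f: T_G(f)>\lambda\,T_b(f)\}\le C\,\frac{(\log\lambda)^8}{\lambda}.$$

The constant $C$ does not depend on $X$, $Y$ or $b$. The rival may be incomputable, and may be designed to defeat $G$.

The bound is not a consequence of Bayes-optimality alone. Under other priors, the Bayes-optimal optimiser can be slower than a rival by an arbitrary factor with probability close to one (Section 4). Under $\mathbf m$, on the other hand, the bound holds even without planning. It covers myopic rules such as probability of maximum, and also expected improvement at the cost of a factor $O(\log|Y|)$ (Section 5). Myopic search can be arbitrarily poor in general [GKX+12]. It is known to succeed in bandit problems whose contexts are diverse enough to do the exploring [BBK21, RSVW20]. Here the prior does the exploring: it suspects a needle at the points that good strategies would probe, and a Bayesian optimiser cannot ignore those points for long.

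We then deduce an invariance theorem and a criterion for the difficulty of a function, both valid with high $\mathbf m$-probability (Section 6). Finally we show that the rate $1/\lambda$ cannot be improved (Section 7).

## 2 Preliminaries

A *problem context* consists of a finite search space $X$ and a finite ordered range $Y$, each with at least two elements. We replace values by their ranks, so that $Y=\{1,\dots,\top\}$ with $\top=|Y|$.

A *trace* $\tau$ is a list of pairs $(x,y)$ with distinct points $x$. Its length is $|\tau|$ and its largest value is $\tau^*$, with $\tau^*=0$ for the empty trace. We write $f\supset\tau$ if $f$ agrees with $\tau$.

An *optimiser* assigns an unprobed point to each trace of length less than $|X|$. On a fixed context it is a finite object. We allow a separate choice for each context, so no computability is assumed. A procedure that repeats probes or stops early is regarded as an optimiser by answering repetitions from memory and appending the remaining points. A *randomised* optimiser is an optimiser drawn at random, independently of $f$.

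A *task* is a pair $z=(f,v)$ with $v\in Y$ and $v\le\max f$. It is *solved* when a value of at least $v$ is seen, and $T_a(z)$ is the step at which $a$ solves it. We identify $f$ with the task $(f,\max f)$. Thus $T_a(f)$ is the *optimisation time*, whose expectation is the performance measure $M_{\rm ot}$ of [ELH14]. We do not require $f$ to attain $\top$.

An optimiser $a$ can be *replayed* on any trace $\tau$ with $|\tau|<|X|$. We run $a$, looking up its probes in $\tau$, until it asks for a point $x_a(\tau)$ that is missing. Let $\ell_a(\tau)$ be the number of probes answered before this happens. Three facts are immediate.

- **(R1)** If $f\supset\tau$, then $x_a(\tau)$ is probe number $\ell_a(\tau)+1$ of $a$ on $f$.
- **(R2)** As $\tau$ is extended, $\ell_a$ is constant until $x_a(\tau)$ is probed, and then increases.
- **(R3)** If $(f,v)$ is a task, $f\supset\tau$ and $\tau^*<v$, then $\ell_a(\tau)<T_a(f,v)$.

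Logarithms are binary, $[\,\cdot\,]$ is the Iverson bracket, and $y^+=\max(y,0)$. For a weight function $Q$, we write $Q\{\cdots\}$ for the weight of a set and $|Q|$ for the total weight.

## 3 The universal distribution

Fix a universal prefix machine as reference machine. All programs have access to the context, and $K(\cdot)$ is prefix complexity conditional on $X,Y$. For any finite object or tuple $w$, put

$$\mathbf m(w)=2^{-K(w)}.$$

Restricted to functions, this is the universal distribution of [ELH14] without its normalising factor. That factor is bounded by a constant, so it affects none of our statements.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the context. We use the following form of the coding theorem [LV08, Section 4.3].

**Lemma 1 (Dominance).** *If $\nu\ge0$ is lower semicomputable uniformly in the context, and $|\nu|$ is bounded by a constant, then $\mathbf m\ge c\,\nu$.*

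Although $\mathbf m$ is incomputable, most of its weight lies in a few pieces with short descriptions. Cutting an enumeration along the binary digits of its total is a familiar device in algorithmic statistics [GTV01].

**Lemma 2 (Slices).** *Let $P$ be a lower semicomputable weight function on tasks with $0<|P|\le1$. There is a partial computable family of rational weight functions $Q_{j,i}$, for $j\ge1$ and $0\le i<2^j$, each of total weight $2^{-j}$ when defined, such that*

$$P=\sum_{j\in J}Q_{j,i_j}$$

*for some set $J$ of positive integers and some indices $i_j$.*

*Proof.* Enumerate $P$ as a sequence of rational increments, and lay these end to end on $[0,|P|)$. Once their sum exceeds $(i+1)2^{-j}$, define $Q_{j,i}$ as the weight lying in $[i2^{-j},(i+1)2^{-j})$. The non-terminating binary expansion of $|P|$ partitions $[0,|P|)$ into such intervals, at most one for each $j$. Each of them ends strictly before $|P|$, so the corresponding $Q_{j,i}$ is defined. ∎

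## 4 Bayesian optimisers

We consider two ways of optimising with a prior. The first plans the whole search.

**Definition 3 (Bayes-optimal optimisers).** An optimiser $G$ is *Bayes-optimal* if it minimises $\sum_f\mathbf m(f)\,\varphi(T_G(f))$ for some strictly increasing concave function $\varphi$.

The choice $\varphi(t)=t$ gives $M_{\rm ot}$. Other examples are $\varphi(t)=\log t$, and $\varphi(t)=1-\gamma^t$ for any discount factor $0<\gamma<1$.

The second way looks only one probe ahead. Let $r(f,y',y)\in[0,1]$ be the reward for seeing a value $y$ of $f$ when the best earlier value is $y'$. We call $r$ a *score of size $R\ge1$* if

- $r(f,y',\top)=1$ whenever $y'<\top=\max f$, and
- $r(f,y',y)\le\sum_{y'<v\le y}\rho(f,v)$, for weights $\rho\ge0$ with $\sum_v\rho(f,v)\le R$ for every $f$.

Both $\rho$ and $R$ must be rational and computable from the context.

**Definition 4 (Myopic optimisers).** Let $A(\tau,x)=\sum_{f\supset\tau}\mathbf m(f)\,r(f,\tau^*,f(x))$. For $\kappa\ge1$, an optimiser $G$ is *$\kappa$-myopic* if $\kappa A(\tau,G(\tau))\ge A(\tau,x)$ for every trace $\tau$ and unprobed point $x$.

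The case $\kappa=1$ is exact maximisation. The main examples of scores are these.

| Rule | $r(f,y',y)$ | $\rho(f,v)$ | $R$ |
|---|---|---|---|
| Probability of maximum | $[y'<y=\max f]$ | $[v=\max f]$ | $1$ |
| Expected improvement [MTZ78] | $(y-y')^+/(\top-y')$ | $1/(\top-v+1)$ | at most $1+\ln\lvert Y\rvert$ |
| Probability of improvement [Kus64] | $[y>y']$ | $1$ | $\lvert Y\rvert$ |

In the second row $0/0=0$. The denominator is the same for all $x$, so it does not change the rule.

From now on, a *Bayesian optimiser* is one that is Bayes-optimal or $\kappa$-myopic under $\mathbf m$. In the first case we set $\kappa=R=1$ and $\rho(f,v)=[v=\max f]$. Constants may depend on the reference machine, on $\kappa$, and on the programs for $\rho$ and $R$. They depend on nothing else.

Both definitions make sense for other priors, but neither then gives any competitive guarantee.

**Proposition 5 (General priors).** *For every $\lambda\ge1$ and $\varepsilon>0$ there are a context, a prior $\mu$ and an optimiser $b$ with the following property. If $G$ minimises $M_{\rm ot}$ under $\mu$, or maximises the probability of maximum under $\mu$ at each step, then $\mu\{T_G>\lambda T_b\}\ge1-\varepsilon$.*

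The proof is in the Appendix.

We will use only one property of Bayesian optimisers: they keep a possible needle waiting only if they make comparable progress elsewhere in the meantime. To state it, define a weight function on tasks by

$$P(f,v)=\mathbf m(f)\left(\frac{[v=\max f]}2+\frac{\rho(f,v)}{2R}\right).\tag{1}$$

It is lower semicomputable, and $0<|P|\le1$. Let $N(f,x)$ be the step at which $G$ probes $x$ on $f$. For a trace $\tau$ produced by $G$, call $z=(f,v)$ *live at $\tau$* if $f\supset\tau$ and $T_G(z)>|\tau|$.

**Lemma 6 (Waiting).** *Let $G$ be a Bayesian optimiser, let $\tau$ be a trace produced by $G$ with $\tau^*<\top$, and let $x$ be unprobed in $\tau$. Then*

$$\sum_{g\supset\tau,\ g(x)=\top}\mathbf m(g)\,\bigl(T_G(g)-|\tau|-1\bigr)\le2\kappa R\;P\{z=(f,v)\text{ live at }\tau:\ T_G(z)\le N(f,x)\}.\tag{2}$$

*Proof.* Suppose first that $G$ is Bayes-optimal. For $k>|\tau|$ put

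$$\alpha_k=\mathbf m\{g\supset\tau: g(x)=\top,\ T_G(g)>k\},\qquad \beta_k=\mathbf m\{f\supset\tau: T_G(f)=k<N(f,x)\},$$

and $\gamma_k=\varphi(k+1)-\varphi(k)>0$. The left side of (2) is $\sum_k\alpha_k$, and the right side is at least $\sum_k\beta_k$.

Fix $L\ge|\tau|$ and modify $G$ as follows. If its trace after $L$ steps extends $\tau$ and omits $x$, probe $x$ next and then resume $G$. Every $g\supset\tau$ with $g(x)=\top$ and $T_G(g)>L$ is now solved at step $L+1$. A function $f$ is delayed only if $f\supset\tau$ and $L<T_G(f)<N(f,x)$, and then by one step. Since $G$ is optimal,

$$B_L:=\sum_{k>L}\gamma_k(\beta_k-\alpha_k)\ge0.$$

By concavity, $1/\gamma_k$ is nondecreasing. Summation by parts therefore gives

$$\sum_{k>|\tau|}(\beta_k-\alpha_k)=\frac{B_{|\tau|}}{\gamma_{|\tau|+1}}+\sum_{L>|\tau|}\Bigl(\frac1{\gamma_{L+1}}-\frac1{\gamma_L}\Bigr)B_L\ge0.$$

Now suppose that $G$ is $\kappa$-myopic. Let $\sigma$ range over the traces of $G$ that extend or equal $\tau$ and contain neither the point $x$ nor the value $\top$. For each of them,

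$$\mathbf m\{g\supset\sigma:g(x)=\top\}\le A(\sigma,x)\le\kappa A(\sigma,G(\sigma))\le2\kappa R\;P\{z\text{ live at }\sigma:T_G(z)=|\sigma|+1\}.$$

Sum over $\sigma$. On the left, each $g\supset\tau$ with $g(x)=\top$ is counted $T_G(g)-|\tau|$ times. On the right, a task is counted at most once, and only if it is live at $\tau$ and $T_G(z)\le N(f,x)$. ∎

## 5 Competitive optimality

**Theorem 7 (Competitive optimality).** *Let $G$ be a Bayesian optimiser. For every context, every deterministic or randomised optimiser $b$, and every $\lambda\ge2$,*

$$\mathbf m\{f:T_G(f)>\lambda\,T_b(f)\}\le C\,R\,\frac{(\log\lambda)^8}{\lambda}.$$

*For randomised $b$, the left side is averaged over the choice of $b$. If $G$ is Bayes-optimal, or exactly maximises the probability of maximum, then $R=1$ and $C$ depends on the reference machine only.*

By Lemma 1, the same bound holds when $f$ is drawn from any computable family of distributions $\mu$, with $C$ depending also on $\mu$. So $G$, which knows nothing about $\mu$, competes with optimisers designed for $\mu$.

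The proof has three parts. We first use needles to show that $G$ imitates other optimisers. We then construct, for each slice of $P$, an optimiser that competes with every rival on that slice. Last, we show that the imitation is so reliable that these two comparisons can be combined at only a logarithmic cost.

### 5.1 Planting needles

The next lemma mixes a modified copy of $\mathbf m$ back into $\mathbf m$. Leike and Hutter [LH15] used a related construction to stop an agent from exploring. We use it to the opposite effect, and without changing the reference machine.

**Lemma 8 (Planting).** *Let $\tau$ be a trace produced by $G$ with $\tau^*<\top$ and $|\tau|<|X|$, and let $a$ be any optimiser. For $z=(f,v)$ live at $\tau$, put $e(z)=\min\{T_G(z),N(f,x_a(\tau))\}$. Then*

$$\sum_{z\text{ live at }\tau}\ \sum_{t>\ell_a(\tau)}\frac{\mathbf m(z,a,t)}t\,\bigl(e(z)-|\tau|-1\bigr)\le CR\;P\{z\text{ live at }\tau:e(z)=T_G(z)\}.\tag{3}$$

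*Proof.* Let $f^{a,i}$ be $f$ with the value at the $i$th probe of $a$ on $f$ replaced by $\top$. Define

$$\nu(g)=\sum_{z=(f,v)}\ \sum_{a',t}\frac{\mathbf m(z,a',t)}t\sum_{i=1}^{\min(t,|X|)}[f^{a',i}=g].$$

This is lower semicomputable with $|\nu|\le1$, so $\mathbf m\ge c\,\nu$.

Let $x=x_a(\tau)$ and $i=\ell_a(\tau)+1$, and let $z=(f,v)$ be live at $\tau$. By (R1), $g=f^{a,i}$ is $f$ with the value $\top$ placed at $x$. In particular $g\supset\tau$. Before step $e(z)$, the runs of $G$ on $f$ and $g$ coincide and show only values below $v$. Hence $T_G(g)\ge e(z)$.

Each $t\ge i$ contributes $\mathbf m(z,a,t)/t$ to $\nu(g)$. All terms on the left of (2) are nonnegative, so substituting these contributions for $\mathbf m(g)$ gives (3). ∎

We apply the lemma repeatedly along a run, first for one optimiser and then for all simple optimisers together. For an integer $s\ge1$, call a trace $\tau$ *$s$-open* if $\tau^*<\top$, $|\tau|<|X|$, and

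$$\ell_a(\tau)<2^{s-K(a)}\quad\text{for some }a\text{ with }K(a)\le s.$$

Prefixes of $s$-open traces are $s$-open. Call a task $z$ *$s$-open* if the trace of $G$ just before it solves $z$, which has length $T_G(z)-1$, is $s$-open.

**Lemma 9 (Imitation).** *For every optimiser $a$,*

$$\sum_z\mathbf m(z,a)\,\frac{T_G(z)}{T_a(z)}\le CR.\tag{4}$$

*For all integers $s\ge1$ and $L\ge0$,*

$$\sum_{z\ s\text{-open}}\mathbf m(z,s)\,\frac{(T_G(z)-L-2^s)^+}{2^s}\le CR\;P\{z\ s\text{-open}:T_G(z)>L\}.\tag{5}$$

*Proof.* For (4), cut the run of $G$ on each task $z$ into *links*. The first link starts at the empty trace. A link starting at $\tau$ ends when $x_a(\tau)$ is probed or $z$ is solved. If $z$ is still unsolved, the next link starts there. Whether a link starts at a given trace is the same for all tasks live at that trace, so we may sum (3) over all starting traces.

On the right, each task is counted once. On the left, keep only the term $t=T_a(z)$. It is present by (R3), and $\mathbf m(z,a,T_a(z))\ge c\,\mathbf m(z,a)$. The links of $z$ have total length $T_G(z)$, and by (R2) and (R3) there are at most $T_a(z)$ of them. Thus

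$$\sum_z\mathbf m(z,a)\,\frac{T_G(z)-T_a(z)}{T_a(z)}\le CR,$$

which implies (4).

For (5), choose a witness $a(\tau)$ for each $s$-open trace $\tau$. Start links at the $s$-open traces of $G$ of length $L$. A link starting at $\tau$ ends when $x_{a(\tau)}(\tau)$ is probed or the task is solved. Another link follows if the task is unsolved and the trace is still $s$-open. Sum (3) over the starting traces, with $a=a(\tau)$.

By (R2), the trace stays $s$-open until the last step of a link. So a task is counted on the right only if it is $s$-open with $T_G(z)>L$, and then only once.

On the left, keep only $t=2^{s-K(a)}$. Shortest programs for $(z,s)$ and for $a$ together determine $(z,a,t)$, so

$$\mathbf m(z,a,t)/t\ge c\,\mathbf m(z,s)\,2^{-s}.$$

If $z=(f,v)$ is $s$-open and $T_G(z)>L$, its links have total length $T_G(z)-L$. The points they wait for are distinct, and each is among the first $2^{s-K(a)}$ probes of some $a$ on $f$. By Kraft's inequality there are at most $2^s$ such points, hence at most $2^s$ links. This gives (5). ∎

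### 5.2 Schedules

The following construction is the greedy schedule used for min-sum set cover [FLT04] and for algorithm portfolios [SGS07]. We need a tail bound for it.

**Lemma 10 (Greedy schedule).** *From a rational weight function $Q$ on tasks one can compute an optimiser $a_Q$ such that, for every optimiser $b$ and every $\lambda>0$,*

$$Q\{T_{a_Q}>\lambda T_b\}\le4|Q|/\lambda.$$

*Proof.* A *round* runs some optimiser from its beginning for $t$ steps, where $1\le t\le|X|$. Its *density* is the weight of the previously unsolved tasks that it solves, divided by $t$. Repeatedly choose a round of maximal density until no unsolved weight remains. Let $a_Q$ execute these rounds in order.

Lay the rounds on $[0,\infty)$ as consecutive intervals of their respective lengths, closed on the left. Let $\delta(L)$ be the density of the round containing $L$, and $0$ after the last round. Then $\delta$ is nonincreasing and $\int_0^\infty\delta=|Q|$.

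A task with $T_{a_Q}>L$ is not solved by any round ending at or before $L$. By maximality of the density, $Q\{T_{a_Q}>L,\ T_b\le t\}\le t\,\delta(L)$ for every integer $t\ge1$. Splitting according to $2^k\le T_b<2^{k+1}$ gives

$$Q\{T_{a_Q}>\lambda T_b\}\le\sum_{k\ge0}2^{k+1}\delta(\lambda2^k)\le\frac4\lambda\sum_{k\ge0}\int_{\lambda2^{k-1}}^{\lambda2^k}\delta\le\frac{4|Q|}\lambda.\qquad∎$$

Apply Lemma 2 to the weights (1). For $j\in J$, write $Q_j=Q_{j,i_j}$, $a_j=a_{Q_j}$ and $T_j=T_{a_j}$. Sums over $j$ range over $J$. Since $a_j$ is computed from $(j,i_j)$,

$$2^{K(a_j)}\le C\,j^2\,2^j.\tag{6}$$

We also have

$$\mathbf m(z,a_j)\ge c\,\frac{Q_j(z)}{j^2},\qquad\quad \mathbf m(z,s)\ge c\sum_j\frac{Q_j(z)}{j^2\,(1+|s-\log T_j(z)|)^2}.\tag{7}$$

To see this, give $z$ the weight $Q_{j,i}(z)/j^2$ for *every* pair $(j,i)$ for which $Q_{j,i}$ is defined. The total is at most $2$. For the first inequality, pair $z$ with $a_{Q_{j,i}}$. For the second, pair it with each $s\ge1$ and multiply its weight by $(1+|s-\log T_{a_{Q_{j,i}}}(z)|)^{-2}$. Both resulting weight functions are lower semicomputable with bounded total, so Lemma 1 applies.

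### 5.3 Proof of Theorem 7

By averaging, it is enough to treat deterministic $b$. Since $\mathbf m(f)\le2P(f,\max f)$, it is enough to bound $P\{T_G>\lambda T_b\}$. Let $Q$ be the measure that gives the pair $(z,j)$ weight $Q_j(z)$. Its marginal on tasks is $P$.

*Step 1: $G$ and the schedules work on the same time scale.* Put

$$D(z,j)=\max\bigl\{\,j,\ |\log(T_G(z)/T_j(z))|\,\bigr\}.$$

By (4), (7) and Markov's inequality, $Q_j\{T_G>2^kT_j\}\le CRj^22^{-k}$. By Lemma 10 with $G$ as the rival, $Q_j\{T_j>2^kT_G\}\le4\cdot2^{-j-k}$. The slices with $j>k$ have total weight at most $2^{-k}$. Hence $Q\{D>k\}\le CRk^32^{-k}$ for all integers $k\ge1$. Summing over $k\ge d$, for any integer $d\ge1$,

$$\int_{D>d}D\;\mathrm dQ\le CR\,d^4\,2^{-d}.\tag{8}$$

*Step 2: few tasks stay open for long.* Write $U_s=T_G(z)/2^s$. For integers $u\ge1$ define

$$F(u)=\sum_{s\ge1}Q\{z\text{ is }s\text{-open},\ U_s>u\}.$$

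This is finite because $T_G\le|X|$. We have $j\le D$ and $|s-\log T_j|\le D+|\log U_s|$. Take $L=u2^s$ in (5), use the second inequality of (7), and sum over $s$. For some constant $C_1$,

$$\sum_s\int_{z\ s\text{-open}}\frac{(U_s-u-1)^+}{D^2\,(1+D+|\log U_s|)^2}\;\mathrm dQ\le C_1R\,F(u).\tag{9}$$

Choose $C_2\ge2$ such that $y/(2(8+\log y)^2)\ge2C_1$ for all $y\ge C_2$, and set

$$d=\lceil\log\lambda\rceil,\qquad h=\lceil C_2Rd^4\rceil,\qquad u_*=1+dh.$$

If $u_*>2^d$, then $\lambda\le CRd^5$ and the theorem is trivial. So assume $u_*\le2^d$, which also gives $R\le2^d$.

Let $u\le2^d$ and $\Delta=\max(d,D)$. Suppose that $U_s=u+yR\Delta^4$ with $y\ge C_2$. Then $U_s-u-1\ge yR\Delta^4/2$ and $1<U_s\le y2^{6\Delta}$. So the integrand in (9) is at least

$$\frac{yR\Delta^4/2}{\Delta^2(8\Delta+\log y)^2}\ge\frac{yR}{2(8+\log y)^2}\ge2C_1R.$$

This applies to every triple $(z,j,s)$ counted in $F(u+h)$, except those with $D>d$ and $U_s<u+C_2RD^4$. By (9), the triples to which it applies have total weight at most $F(u)/2$. The exceptions satisfy $1<U_s\le C_22^{6D}$, which leaves at most $CD$ values of $s$ for each $(z,j)$. With (8) we obtain

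$$F(u+h)\le\tfrac12F(u)+\eta\quad\text{for }1\le u\le2^d,\qquad\text{where }\eta=CR\,d^4\,2^{-d}.\tag{10}$$

Each task has at most $d+1$ values of $s$ with $1<U_s\le1+h$. Hence $F(1)\le F(1+h)+d+1$, and (10) gives $F(1)\le2(\eta+d+1)$. Applying (10) $d$ times,

$$F(u_*)\le2^{-d}F(1)+2\eta\le CR\,d^4\,2^{-d}.\tag{11}$$

*Step 3: comparison with the rival.* For a pair $(z,j)$, let $s=K(a_j)+\lceil\log T_j(z)\rceil$. By (R3), $z$ is $s$-open with witness $a_j$. So outside a set of pairs of weight at most $F(u_*)$, inequality (6) gives

$$T_G(z)\le u_*2^s\le C\,u_*\,j^2\,2^j\,T_j(z).$$

If such a pair also has $T_G>\lambda T_b$, then $T_j>\lambda T_b/(Cu_*j^22^j)$. Since $|Q_j|=2^{-j}$, Lemma 10 bounds the $Q_j$-weight of this event by $Cu_*j^2/\lambda$. Use this for $j\le d$, and bound the remaining slices by their total weight:

$$P\{T_G>\lambda T_b\}\le F(u_*)+\frac{Cu_*d^3}\lambda+2^{-d}\le\frac{CR\,d^8}\lambda.$$

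The last inequality uses (11), $u_*\le CRd^5$ and $2^d\ge\lambda$. As $d\le2\log\lambda$, the theorem follows. ∎

## 6 The difficulty of a function

Theorem 7 allows any rival, including a Bayesian optimiser built on another reference machine.

**Corollary 11 (Invariance).** *Let $G$ and $G'$ be Bayesian optimisers for two possibly different reference machines, both with size parameter at most $R$. For every context and every $\lambda\ge2$,*

$$\mathbf m\bigl\{f:T_G(f)/T_{G'}(f)\notin[1/\lambda,\lambda]\bigr\}\le CR\,(\log\lambda)^8/\lambda,$$

*where $C$ may now depend on both machines and both rules.*

*Proof.* Apply Theorem 7 to each optimiser with the other as its rival. The two universal distributions agree up to a constant factor. ∎

In particular, on most functions, planning the whole search saves only a constant factor over probing the most probable maximum. It is natural to take the common optimisation time as the difficulty of the function. It can be described without mentioning a prior, by counting probes in place of computation steps in Levin's complexity [Lev73, LV08].

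**Definition 12 (Search complexity).** $S(f)=\min_a\bigl(K(a)+\lceil\log T_a(f)\rceil\bigr)$.

Changing the reference machine changes $S$ by at most an additive constant. We always have $S(f)\le\min\{K(f),\log|X|\}+O(1)$. If the first point of $X$ is a maximum, then $S(f)=O(1)$, however complex $f$ is.

**Theorem 13 (Criterion).** *For every context and every integer $d\ge1$:*

1. *every optimiser $b$ satisfies $\mathbf m\{f:\log T_b(f)<S(f)-d\}\le C\,d^3\,2^{-d}$;*
2. *every Bayesian optimiser $G$ satisfies $\mathbf m\{f:|\log T_G(f)-S(f)|>d\}\le CR\,d^8\,2^{-d}$.*

*Proof.* Slice $P=\mathbf m$ as in Section 5.2. By (6), $2^{S(f)}\le Cj^22^jT_j(f)$ for each $j\in J$. The event in part 1 therefore implies $T_j>2^dT_b/(Cj^22^j)$, which has $Q_j$-weight at most $Cj^22^{-d}$ by Lemma 10. Sum over $j\le d$, and add $2^{-d}$ for the other slices.

Part 1 also gives the lower tail in part 2. For the upper tail, let $b$ be Levin search: in phase $s=1,2,\dots$, it runs each $a$ with $K(a)\le s$ for up to $2^{s-K(a)}$ probes. Phase $s$ costs at most $2^s$ probes, so $T_b(f)\le2^{S(f)+1}$. For $d\ge2$, apply Theorem 7 with $\lambda=2^{d-1}$. The case $d=1$ is trivial. ∎

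Thus, when $R=1$, the $\mathbf m$-expectation of $|\log T_G-S|$ is bounded independently of the context. The linear lower bound of [ELH14] is consistent with this. A constant share of the weight lies on functions with $S(f)$ close to $\log|X|$, and these alone make the expected time linear.

## 7 Lower bounds

Needle-in-a-haystack functions show that the rate in Theorem 7 is the right one.

**Proposition 14 (Tightness).** *Let $\lambda\ge1$ and $|X|\ge2\lambda$. For every optimiser $a$ there is an optimiser $b$ with $\mathbf m\{T_a>\lambda T_b\}\ge c/\lambda$.*

*Proof.* Let $n=|X|$. Consider the $n$ functions that equal $\top$ at one point and $1$ elsewhere. By Lemma 1, each has weight at least $c/n$. Order $X$ as $a$ probes it on the constant function $1$, and let $b$ use the reverse order. Put $k=\lfloor n/(2\lambda)\rfloor\ge n/(4\lambda)$. If the needle is among the last $k$ points, then $T_a>n/2\ge\lambda k\ge\lambda T_b$. ∎

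Incomputability is also unavoidable for deterministic optimisers, by the diagonal argument of [ELH14]. If $a$ is computable from the context, then the function whose needle is at the last point of this order has bounded complexity. On it, $a$ is $|X|$ times slower than $b$. So no computable deterministic optimiser satisfies the bound of Theorem 7 with $R=1$.

One might still hope that a Bayesian optimiser is fast on *every* function of low search complexity. This fails for some of the optimisers covered by Theorem 13.

**Proposition 15 (Exceptional functions).** *There is a constant $\kappa$, depending on the reference machine only, with the following property. For every score and every $L\ge1$, there are a context, a $\kappa$-myopic optimiser $G$, and a function $f$ whose unique maximum is the first point of $X$, such that $T_G(f)>L$.*

The proof is in the Appendix. We do not know whether the same can happen for $\kappa=1$, or for a Bayes-optimal optimiser.

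## 8 Conclusion

In finite, noise-free optimisation, the universal distribution supports an optimality theorem much like the one for coding. Outside a set of small universal probability, a Bayes-optimal optimiser is within a constant factor of any given rival, with the same constant for all rivals (Theorem 7). In the same sense, neither the reference machine nor the ability to plan matters (Corollary 11), and the optimisation time is $2^{S(f)}$ (Theorem 13).

Needles play two roles. They make the expected optimisation time linear, but they also give a Bayesian optimiser its reason to visit informative points.

The constants may be very large, so these are statements about ideal optimisers. We have not tried to minimise the power of $\log\lambda$, and we do not know whether it can be removed. Noisy evaluations would need a different argument, since a single probe would no longer settle whether a point holds a needle.

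## Appendix

### Proof of Proposition 5

The prior offers shortcuts on many time scales. Each is too unlikely to pay for itself, although almost every function has one.

Let $h\ge2$ be a large integer, $k=2h^2$ and $n_i=h^{i+3}$. The search space contains disjoint blocks $X_i$ of size $n_i$ for $1\le i\le k$, and $A_i$ of size $n_i/h$ for $1\le i\le k-2h$. Let $n$ be the number of points in all blocks, and let $M_i=n_1+\dots+n_i\le2n_i$. There are also $q=n^2$ *candidate* points, indexed by $\mathbb Z_q$.

Draw $I\in\{1,\dots,k\}$ and $c_1,\dots,c_k\in\mathbb Z_q$ uniformly and independently. The function $f$ equals $\top$ at the candidate $c_I$ and $1$ at the other candidates.

The *keys* of $c_i$ are the set $X_1\cup\dots\cup X_i$ and, if $A_i$ exists, the set $X_1\cup\dots\cup X_{i-1}\cup A_i$. Independently for each key, give its points uniformly random shares in $\mathbb Z_q$ that sum to $c_i$. The value of $f$ at a block point encodes the list of its shares, and is below $\top$. This defines $\mu$.

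Let $f^\circ$ be $f$ with its needle lowered to $1$. The run of an optimiser on $f^\circ$ is independent of $I$, and agrees with its run on $f$ until the needle is probed. In the run on $f^\circ$, let $t_i$ be the first time that a whole key of $c_i$ has been probed. Let $E_i$ be the event that the key containing $A_i$ exists and is completed before the other key.

A trace on $f^\circ$ without a whole key of $c_i$ carries no information about $c_i$. So, except with probability at most $n/q=1/n$, the optimisation time $T$ satisfies

$$T\ge\min(t_I,n)\ge M_I-n_I[E_I]+\sum_{i<I}\frac{n_i}h\,[E_i].\tag{12}$$

The second inequality counts block points probed by time $t_I$. Whenever $E_i$ is possible, $k-i\ge2h$. Taking expectations therefore gives

$$\mathbb E\,T\ge\mathbb E\,M_I+\frac1k\sum_i\Pr(E_i)\Bigl(\frac{k-i}h-1\Bigr)n_i-1\ge\mathbb E\,M_I+n_1\Pr(E_I)-1.$$

Probing $X_1,c_1,X_2,c_2,\dots$ takes at most $M_I+k$ steps. An optimiser $G$ that minimises $M_{\rm ot}$ must therefore have $\Pr(E_I)\le(k+1)/n_1$. By (12), $T_G\ge n_I$ with probability tending to one as $h\to\infty$. The same holds for the probability-of-maximum rule, which probes only candidates until it finds the needle.

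Let $b$ probe $A_1,c_1,X_1,A_2,c_2,X_2,\dots$ for as long as the blocks $A_i$ exist. With probability $1-1/h$ we have $I\le k-2h$, and then

$$T_b\le M_{I-1}+M_I/h+k\le5n_I/h,$$

where $M_0=0$. Taking $h$ large proves the proposition. ∎

### Proof of Proposition 15

We construct a long trace on which each probe has constant posterior probability of returning $\top$, but never does.

Let $q=4^L$, and label the values below $\top$ by $\mathbb Z_q$. Call the binary strings of length $L$ *leaves*. The search space consists of a first point $x_0$ and all pairs $(w,\theta)$, where $w$ is a binary string with $1\le|w|\le L$, and $\theta$ assigns an element of $\mathbb Z_q$ to each leaf extending $w$.

For a leaf $i$ and $e\in\mathbb Z_q$, put $g_{i,e}(x_0)=0$ and

$$g_{i,e}(w,\theta)=\begin{cases}e+\theta_i&\text{if }i\text{ extends }w,\\ \top&\text{otherwise.}\end{cases}$$

By Lemma 1, $\mathbf m(g_{i,e})\ge c_02^{-L}/q$ for a constant $0<c_0\le1$.

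Let $\sigma$ assign an element of $\mathbb Z_q$ to every leaf. For $y\in\mathbb Z_q$, let $o(w,y)$ be the observation of the value $y$ at the point $(w,\theta)$ with $\theta_i=y-\sigma_i$. Then $g_{i,\sigma_i}$ agrees with $o(w,y)$ whenever $i$ extends $w$.

For any function $f$, let $p_w(f)$ be the fraction of $y\in\mathbb Z_q$ for which $f$ agrees with $o(w,y)$. If $\sigma$ is uniformly random, the point $(w,\theta)$ has the same distribution for all $y$, so $\mathbb E\,p_w(f)\le1/q$. Also, $p_{w0}(f)$ and $p_{w1}(f)$ depend on disjoint parts of $\sigma$, so they are independent. Hence

$$H=\sum_{1\le|w|<L}\ \sum_f\mathbf m(f)\,p_{w0}(f)\,p_{w1}(f)$$

has expectation at most $2^L/q^2=2^{-L}/q$. By Markov's inequality we can fix $\sigma$ such that $H\le3\cdot2^{-L}/q$ and $\sum_f\mathbf m(f)p_0(f)\le3/q$.

Write $W(\tau)=\mathbf m\{f\supset\tau\}$. Put $w_1=0$, and choose a trace $\tau_1$ consisting of one observation $o(w_1,y)$ with $W(\tau_1)\le3/q$. Given $w_j$ and $\tau_j$ with $j<L$, consider the extensions of $\tau_j$ by $o(w_j\beta,y)$, for $\beta\in\{0,1\}$ and $y\in\mathbb Z_q$. Since $p+p'\le1+pp'$ for $p,p'\in[0,1]$, their average weight is

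$$\frac12\sum_{f\supset\tau_j}\mathbf m(f)\bigl(p_{w_j0}(f)+p_{w_j1}(f)\bigr)\le\frac{W(\tau_j)+H}2.$$

Let $\tau_{j+1}$ be an extension of at most this weight, and let $w_{j+1}=w_j\beta$ accordingly. By induction,

$$W(\tau_j)\le6\cdot2^{-j}/q+H\le9\cdot2^{-j}/q.$$

There are $2^{L-j-1}$ leaves $i$ that extend $w_j$ but not $w_{j+1}$. Their functions $g_{i,\sigma_i}$ agree with $\tau_j$ and equal $\top$ at the next point $x$ of the trace. So, for any score,

$$A(\tau_j,x)\ge c_02^{-j-1}/q\ge\frac{c_0}{18}\,W(\tau_j)\ge\frac{c_0}{18}\max_{x'}A(\tau_j,x').$$

The first probe has $A\ge c_0/2$ in the same way, and no probe has $A>1$.

Let $G$ follow $\tau_L$ on its prefixes and maximise $A$ on all other traces. Then $G$ is $\kappa$-myopic with $\kappa=18/c_0$. Let $f$ agree with $\tau_L$, equal $\top$ at $x_0$, and lie below $\top$ everywhere else. Its unique maximum is $x_0$, and $T_G(f)>L$. ∎
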